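\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\xu}{\bm{u}}
\newcommand{\hu}{\widehat{\bm{u}}}
\newcommand{\xv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\px}{\bm{\xi}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\D}{\bm{D}}
\newcommand{\Fm}{\bm{F}}
\newcommand{\Gm}{\bm{G}}
\newcommand{\Hm}{\bm{H}}
\newcommand{\I}{\bm{I}}
\newcommand{\Um}{\bm{U}}
\newcommand{\hU}{\widehat{\bm{U}}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
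\newcommand{\Z}{\bm{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}_\Omega}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{PhaseLift for Partial Coded Diffraction Patterns:\\ Linear Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded diffraction pattern consists of the $n$ Fourier intensities of a randomly masked signal in $\CC^n$. Huang and Li proved that PhaseLift recovers a fixed signal from $\mathcal{O}(\log n)$ such patterns, that is, from $\mathcal{O}(n\log n)$ intensities. The number of masks cannot be reduced in order, but this does not settle how many of the intensities are needed.

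We show that $\mathcal{O}(n)$ of them suffice. Fix an arbitrary set $\Omega$ of frequencies and record every pattern on $\Omega$ only. With $L=\mathcal{O}(n/|\Omega|+\log n)$ standard complex random masks, PhaseLift recovers all signals simultaneously, and its noise bound has the same order as for Gaussian measurements. Both terms in the mask bound are necessary. In particular, any set of about $n/\log n$ frequencies, including the lowest ones, gives the optimal number $\mathcal{O}(\log n)$ of masks together with the optimal number $\mathcal{O}(n)$ of intensities. The proof describes the worst test matrix by a progressive code adapted to $\Omega$ and bounds the information that this code carries about each mask.
\end{abstract}

\section{Introduction}

A detector in the far field of an illuminated object measures the squared modulus of a Fourier transform. These data do not determine the object in general, and a common remedy is to repeat the experiment behind several known masks. For a signal $\x_0\in\CC^n$, the resulting coded diffraction pattern (CDP) measurements are
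\begin{equation}\label{eq:cdp}
y_{k,\ell}=|\langle\vf_k,\D_\ell\x_0\rangle|^2,\qquad k\in\Omega,\quad 1\le\ell\le L.
\end{equation}
Here $\vf_k=(e^{2\pi\ii jk/n})_{j=1}^n$, the diagonal matrices $\D_\ell$ are the masks, and $\Omega\subset\{1,\dots,n\}$ is the set of recorded frequencies. The experiment has two costs: the number $L$ of masks and the number $m=|\Omega|L$ of intensities.

For independent Gaussian or suitable sub-Gaussian sampling vectors, the semidefinite program PhaseLift~\cite{CSV} stably recovers all signals from $m=\mathcal{O}(n)$ intensities~\cite{CL,KS}. The theory for random masks has concentrated on complete patterns, $|\Omega|=n$. Cand\`es, Li, and Soltanolkotabi~\cite{CLS} obtained exact recovery of a fixed signal with $L=\mathcal{O}(\log^4n)$. Gross, Krahmer, and Kueng~\cite{GKK} lowered this to $\mathcal{O}(\log^2n)$ and gave a logarithmic lower bound. Huang and Li~\cite{HL} reached $\mathcal{O}(\log n)$. With that many masks, and again for a fixed signal, Cai, Jin, Wu, and Xia~\cite{CJWX} then proved a noise bound within a factor $\log^2(2n)$ of the Gaussian one. Other methods include polarization with $\mathcal{O}(\log n)$ specially designed masks~\cite{BCM} and the Gauss--Newton iteration with $\mathcal{O}(\log^6n)$ random masks~\cite{HW}. Each of these CDP results uses at least a constant multiple of $n\log n$ intensities.

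Incomplete patterns arise from a finite aperture, a beamstop, or defective pixels. Approximate recovery from band-limited one-bit CDP data was studied in~\cite{Mro}, and recovery of sparse signals from low frequencies with designed masks in~\cite{JSFEH}. Discarding frequencies does not obviously save measurements. Even when the phases are observed, the matrix Chernoff analysis of random mask imaging~\cite{BR} asks for $L\gtrsim(n/|\Omega|)\log n$, which again means $m\gtrsim n\log n$. On the other hand, the lower bounds in~\cite{GKK,HL} restrict only $L$. This suggests the following problem.
\begin{quote}
\textbf{\textit{Does PhaseLift succeed with $\mathcal{O}(\log n)$ random masks when only $\mathcal{O}(n)$ intensities are recorded in total?}}
\end{quote}

We prove that it does. For every fixed $\Omega$, it suffices that $L$ exceed a constant multiple of the \emph{sum} $n/|\Omega|+\log n$. One draw of the masks then works for all signals, and recovery is stable with no logarithmic loss.

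The main step is a uniform law of large numbers for nonlinear functions of the masked Fourier coefficients. We condition on the event that this law fails and describe a violating matrix in stages. Each stage names a few more coordinates, and we reveal the mask entries on those coordinates. A masked Fourier coefficient then becomes a martingale plus a drift, and the drift is controlled by a weighted length of the description. We construct a description whose weighted length is $\mathcal{O}(n/|\Omega|+\log n)$ for every $\Omega$.

Conditioning on an event and applying the chain rule for relative entropy is Marton's method~\cite{Mar}. Information bounds for selection bias are due to Russo and Zou~\cite{RZ}, and multiscale and coding versions appear in~\cite{AAV,CR}. What we add is the code of Section~\ref{sec:code} and its use for measurements that share a mask.

\subsection{Problem Setup}

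\paragraph{CDP Measurements.}
Let $n\ge2$, let $\Omega\subset\{1,\dots,n\}$ be nonempty, and put $s:=|\Omega|$ and $m:=sL$. With $\Fm_{k,\ell}:=\D_\ell^*\vf_k\vf_k^*\D_\ell$, define a map on the space $\mathcal{H}_n$ of Hermitian matrices by
\[
\mA(\Z):=\{\tr(\Fm_{k,\ell}\Z)\}_{k\in\Omega,\,1\le\ell\le L}\in\RR^m.
\]
The data~\eqref{eq:cdp} equal $\mA(\X_0)$, where $\X_0:=\x_0\x_0^*$.

\paragraph{Random Mask Model.}
The next quantity matters only for masks with $\E d^2\ne0$, such as real masks:
\[
\rho(\Omega):=\max_{1\le a\le n-1}\Big|\frac1s\sum_{k\in\Omega}e^{4\pi\ii ak/n}\Big|\le1.
\]

\begin{assumption}\label{ass}
We have $\D_\ell=\operatorname{diag}(\bm d_\ell)$, and the $nL$ entries $d_{\ell,j}$ are independent copies of a complex random variable $d$. For some $\nu,M>0$ and $\theta\in(0,1]$,
\begin{gather}
\E d=0,\qquad \E|d|^2=\nu,\qquad \E\exp(|d|^2/M^2)\le e,\notag\\
\E|d|^4\ge(1+\theta)\nu^2,\qquad \rho(\Omega)\,|\E d^2|^2\le(1-\theta)\nu^2.\label{eq:theta}
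\end{gather}
\end{assumption}

\begin{remark}\label{rem:model}
The standard model of~\cite{CLS,HL} requires $d$ to be symmetric with $|d|\le M$, $\E d^2=0$, and $\E|d|^4=2\nu^2$. Such masks, for example the octanary ones, satisfy Assumption~\ref{ass} with $\theta=1$ for \emph{every} $\Omega$. So do complex Gaussian masks.

For odd $n$, the standard model drops the condition $\E d^2=0$, which admits the real erasure masks. In that case $\theta=1$ for complete patterns, because $\rho(\{1,\dots,n\})=0$. By Hoeffding's inequality for sampling without replacement, $\theta=1/2$ is valid for all but a fraction $4ne^{-s/16}$ of the sets of size $s$.
\end{remark}

\paragraph{PhaseLift Program.}
We study the feasibility problem
\begin{equation}\label{eq:PL}
\text{find }\Z\in\mathcal{H}_n\quad\text{subject to}\quad\mA(\Z)=\mA(\X_0),\quad\Z\succeq0.
\end{equation}
The program in~\cite{GKK,HL} also imposes $\tr\Z=\|\x_0\|_2^2$. Uniqueness in~\eqref{eq:PL} implies uniqueness there, and it requires no knowledge of the signal energy.

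\subsection{Main Theorem}

Below, $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_{\op}$ are the trace, Frobenius, and operator norms.

\begin{theorem}\label{thm:main}
Fix a nonempty set $\Omega\subset\{1,\dots,n\}$ and let the masks satisfy Assumption~\ref{ass}. There is a constant $C$, depending only on $M^2/\nu$ and $\theta$, with the following property. If $\omega\ge1$ and
\begin{equation}\label{eq:L}
L\ge C\Big(\frac{n}{|\Omega|}+\omega\log n\Big),
\end{equation}
then, with probability at least $1-n^{-\omega}$,
\begin{equation}\label{eq:main}
\|\Z-\x_0\x_0^*\|_*\le\frac{C}{\nu m}\,\|\mA(\Z-\x_0\x_0^*)\|_1
\quad\text{for all }\x_0\in\CC^n\text{ and all }\Z\succeq0.
\end{equation}
On this event, $\x_0\x_0^*$ is the only feasible point of~\eqref{eq:PL}, for every $\x_0\in\CC^n$.
\end{theorem}

The following comments place the theorem among earlier results.

\begin{enumerate}
\item \textbf{Linear Sampling Rate:}
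Take any $\Omega$ with $|\Omega|=\lceil n/\log_2n\rceil$ and fix $\omega$. Then
\[
L=\mathcal{O}(\log n)\qquad\text{and}\qquad m=\mathcal{O}(n)
\]
suffice. The rate $m\asymp n\log n$ of~\cite{HL} is optimal when every pattern is recorded in full. With the same order of masks, all but a fraction $\mathcal{O}(1/\log n)$ of each pattern can be discarded.

\item \textbf{Previous Results:}
By Remark~\ref{rem:model}, the case $|\Omega|=n$ implies~\cite[Theorem~1]{HL} and makes it uniform in the signal, as asked there. The case $|\Omega|=1$ gives the rate $m=\mathcal{O}(n)$ of Krahmer and St\"oger~\cite{KS} for independent sub-Gaussian vectors. Conditions~\eqref{eq:theta} extend their moment conditions.

\item \textbf{Mask Lower Bound:}
Appendix~\ref{ap:lower} shows that, for every $\Omega$ and every mask distribution, uniform recovery by PhaseLift requires $L\gtrsim n/|\Omega|+\log n$. The factor $\omega$ is necessary whenever $|d|$ has an atom, as for octanary and erasure masks. If~\eqref{eq:theta} fails for every $\theta>0$, no number of masks identifies all signals.

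\item \textbf{Choice of Frequencies:}
When $\E d^2=0$, only the size of $\Omega$ matters. For instance, a detector that sees the lowest $n/\kappa$ frequencies recovers every signal at full resolution from $\mathcal{O}(\kappa+\log n)$ exposures, with no sparsity assumption.

\item \textbf{Noise Robustness:}
Let $\bm y=\mA(\X_0)+\bm w$ with arbitrary noise $\bm w$, and let $\widehat\X$ minimize $\|\mA(\Z)-\bm y\|_1$ over $\Z\succeq0$. Then $\|\mA(\widehat\X-\X_0)\|_1\le2\|\bm w\|_1$, so
\[
\|\widehat\X-\X_0\|_F\le\|\widehat\X-\X_0\|_*\le\frac{2C\|\bm w\|_1}{\nu m}\le\frac{2C\|\bm w\|_2}{\nu\sqrt m}.
\]
This is the Gaussian rate of~\cite{CL}. Inequality~\eqref{eq:main} also removes the logarithmic factors from~\cite[Theorem~2 and Corollary~3]{CJWX}.

\item \textbf{Parameter Dependence:}
The proof gives $C\le(2M^2/(\nu\theta))^{C_0}$ with an absolute exponent $C_0$. We have not optimized $C_0$, and the dependence on $M^2/\nu$ is worse than in~\cite{HL}.
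\end{enumerate}

\section{Proofs}

After rescaling the masks we assume $\nu=1$, so that $M\ge1$. The symbol $\lesssim$ hides an absolute constant. The symbols $\lesssim_M$ and $C_M$ allow a factor bounded by a fixed power of $2M$. We write $\mu$ for the law of $d$, $H$ for Shannon entropy, and $\KL$ for relative entropy. Derivatives and covariance matrices on $\CC^R$ refer to the identification $\CC^R\cong\RR^{2R}$.

Put $\kappa:=n/s$, $\beta_j(k):=e^{-2\pi\ii jk/n}$, and $\ps_j:=s^{-1/2}(\beta_j(k))_{k\in\Omega}\in\CC^\Omega$. Then
\begin{equation}\label{eq:frame}
|\beta_j(k)|=1,\qquad\|\ps_j\|_2=1,\qquad\sum_{j=1}^n\ps_j\ps_j^*=\kappa\I.
\end{equation}
Let $\mathbb B_R:=\{\Um\in\CC^{n\times R}:\|\Um\|_F\le1\}$. We regard the rows $\xu_1,\dots,\xu_n$ of $\Um$ as vectors in $\CC^R$. The masked Fourier coefficients of the $R$ columns of $\Um$ form the vector
\[
\vz_{k,\ell}(\Um):=\sum_{j=1}^nd_{\ell,j}\beta_j(k)\xu_j\in\CC^R.
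\]
For $\varphi:\CC^R\to\RR$, set
\[
\Delta_\varphi(\Um):=\frac1m\sum_{\ell=1}^L\sum_{k\in\Omega}\Big(\varphi(\vz_{k,\ell}(\Um))-\E\varphi(\vz_{k,\ell}(\Um))\Big).
\]
The expectation here is always computed with $\Um$ held fixed.

We call $\varphi$ \emph{admissible} if it is $C^3$, $\varphi(0)=0$, $\nabla\varphi(0)=0$, and its second and third derivatives have norm at most one everywhere as multilinear forms. In that case
\begin{equation}\label{eq:adm}
|\varphi(\vz)|\le\tfrac12\|\vz\|_2^2,\qquad
|\varphi(\vz)-\varphi(\vz')|\le(\|\vz\|_2+\|\vz'\|_2)\|\vz-\vz'\|_2.
\end{equation}
For a covariance matrix $\Ga$, let $\varphi_{\Ga}(\vz):=\E\varphi(\vz+\vg)$ with $\vg\sim N(0,\Ga)$.

\subsection{Preliminaries}

\subsubsection{Change of Measure}

The first lemma is a standard weighted Pinsker inequality; compare~\cite{BV}.

\begin{lemma}\label{lm:pinsker}
Let $P,Q$ be probability measures with $K:=\KL(Q\|P)<\infty$, and let $f$ be a real function.
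\begin{enumerate}
\item[(i)] If $\E_P\exp(f^2/A^2)\le e$, then $|\E_Qf-\E_Pf|\lesssim A\sqrt K$.
\item[(ii)] If $\E_P\exp(|f|/A)\le e$, then $|\E_Qf-\E_Pf|\lesssim A(\sqrt K+K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variational formula for relative entropy gives
\[
t(\E_Qf-\E_Pf)\le K+\log\E_Pe^{t(f-\E_Pf)}.
\]
The last term is $\lesssim t^2A^2$ for all real $t$ in case~(i), and for $|t|\le c/A$ in case~(ii), where $c>0$ is absolute~\cite[Propositions~2.5.2 and~2.7.1]{Ver}. Optimize over $t$ of either sign.
\end{proof}

Each real coordinate of $\vz_{k,\ell}(\Um)$ is a sum of independent centered variables. Its sub-Gaussian norm is therefore $\lesssim M$ times the norm of the corresponding column of $\Um$~\cite[Proposition~2.6.1]{Ver}. Adding the sub-exponential norms of the squared coordinates, we obtain
\begin{equation}\label{eq:subexp}
\E\exp\big(\|\vz_{k,\ell}(\Um)\|_2^2/C_M\big)\le e\qquad\text{for every fixed }\Um\in\mathbb B_R.
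\end{equation}

\subsubsection{Martingale Comparison}

The next lemma is a version of Lindeberg's replacement argument for martingales; compare~\cite{Dvo}. Appendix~\ref{ap:mart} contains its proof.

\begin{lemma}\label{lm:clt}
Let $\px_1,\dots,\px_N\in\RR^{2R}$ be square-integrable martingale differences for a filtration $(\mF_i)_{i=0}^N$. Let the square-integrable vector $\ze$ and the matrix $\Ga\succeq0$ be $\mF_0$-measurable, with $\tr\Ga\le1$. Put
\[
\V:=\sum_i\E[\px_i\px_i^\top\mid\mF_{i-1}],\quad v:=\E\|\V-\Ga\|_*,\quad
\Lambda:=\sum_i\E\min\{\|\px_i\|_2^2,\|\px_i\|_2^3\}.
\]
Then every admissible $\varphi$ satisfies
\[
\Big|\E\varphi\Big(\ze+\sum_i\px_i\Big)-\E\varphi_{\Ga}(\ze)\Big|\lesssim\Lambda+v+\sqrt{Rv}.
\]
\end{lemma}

\subsubsection{Covariance Profiles}

In Lemma~\ref{lm:clt}, the total covariance must be approximately known at the start. Maurey's empirical method~\cite{Pis} shows that this takes little information, even for all frequencies at once. Let $\Si_{j,\xu}(k)$ be the covariance matrix of $d\beta_j(k)\xu$. Its trace is $\|\xu\|_2^2$.

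\begin{lemma}\label{lm:profile}
For $\eta\in(0,1/2]$ there is a set $\mathcal G$ of maps $k\mapsto\Ga(k)\succeq0$ on $\Omega$, with $\tr\Ga(k)\le1$ and $\log|\mathcal G|\lesssim R^2\eta^{-3}\log n$, such that every $\Um\in\mathbb B_R$ admits $\Ga\in\mathcal G$ with
\[
\frac1s\sum_{k\in\Omega}\Big\|\sum_j\Si_{j,\xu_j}(k)-\Ga(k)\Big\|_*\le\eta.
\]
\end{lemma}

\begin{proof}
Take an $\eta/4$-net of the unit sphere of $\CC^R$ with at most $(12/\eta)^{2R}$ points. Call the zero map and the maps $\Si_{j,\bm a}$, with $\bm a$ in the net, atoms. Let $\mathcal G$ consist of all averages of $N=\lceil8R/\eta^2\rceil$ atoms. Its size is as claimed.

For $\xu_j\neq0$, let $\bm a_j$ be a net point nearest to $\xu_j/\|\xu_j\|_2$. Then $\sum_j\|\xu_j\|_2^2\Si_{j,\bm a_j}(k)$ is within $\eta/2$ of $\sum_j\Si_{j,\xu_j}(k)$ in trace norm, for every $k$. The former map is a convex combination of atoms. Average $N$ independent samples from this combination. At each $k$, the sampling error has expected squared Frobenius norm at most $1/N$, and hence expected trace norm at most $\sqrt{2R/N}\le\eta/2$. Averaging over $k$ shows that some outcome is as required.
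\end{proof}

\subsection{Progressive Code}\label{sec:code}

We now decide in which order to describe the rows of $\Um$. For complete patterns the $\ps_j$ are orthonormal, and one could sort the rows by size. For general $\Omega$, many small rows with similar vectors $\ps_j$ can act like one large row. The next lemma shows that a single vector $\xv$ encodes a suitable order.

\begin{lemma}\label{lm:weights}
Let $p_j\ge0$ with $\sum_jp_j\le1$, and let $\alpha\in(0,1)$. There exist $\xv\in\CC^\Omega$ with $\|\xv\|_2\le1$ and a set $I\subset\{j:\ps_j^*\xv\ne0\}$ such that
\[
\sum_{j\notin I}p_j\le\alpha,\qquad
\sum_{j\in I}\frac{p_j}{|\ps_j^*\xv|^2}\,\ps_j\ps_j^*\preceq\frac9\alpha\,\I.
\]
\end{lemma}

\begin{proof}
Discard the indices with $p_j=0$. Let $\W$ maximize $\sum_jp_j\log(\ps_j^*\W\ps_j)$ over the compact set $\{\W\succeq0:\tr\W=1\}$. The objective is upper semicontinuous and is finite at $\I/s$. Hence a maximizer exists, and $w_j:=\ps_j^*\W\ps_j>0$. For a unit vector $\bm a$, the derivative in the direction $\bm a\bm a^*-\W$ equals $\sum_jp_j(|\ps_j^*\bm a|^2/w_j-1)$ and is nonpositive. Therefore
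\begin{equation}\label{eq:mle}
\sum_j\frac{p_j}{w_j}\,\ps_j\ps_j^*\preceq\I.
\end{equation}
This is the optimality condition of maximum likelihood state estimation~\cite{Hra}.

Let $\vg$ be a circularly symmetric complex Gaussian vector with $\E\vg\vg^*=\W$, and let $I:=\{j:|\ps_j^*\vg|^2\ge\alpha w_j/3\}$. Since $|\ps_j^*\vg|^2/w_j$ is a standard exponential variable, $\PP(j\notin I)\le\alpha/3$. By Markov's inequality, each of the events $\sum_{j\notin I}p_j>\alpha$ and $\|\vg\|_2^2>3$ has probability at most $1/3$. Choose $\vg$ outside both, and put $\xv:=\vg/\sqrt3$. Then $|\ps_j^*\xv|^2\ge\alpha w_j/9$ on $I$, and~\eqref{eq:mle} completes the proof.
\end{proof}

We describe $\xv$ by a quantized form of matching pursuit~\cite{MZ}. Row $j$ is described as soon as $\ps_j^*\xv$ becomes visible in the approximation. The first task costs $\log n$ and the second costs $\kappa$. This is why the two terms in~\eqref{eq:L} add.

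\begin{proposition}\label{prop:code}
Let $\eps\in(0,1/2]$. To every $\Um\in\mathbb B_R$ one can assign messages $\mathsf c_0,\mathsf c_1,\dots$ from a countable set, disjoint sets $J_0,J_1,\ldots\subset\{1,\dots,n\}$, and a matrix $\hU\in\mathbb B_R$ whose rows $\hu_j$ vanish outside $\bigcup_tJ_t$, with the following properties.
\begin{enumerate}
\item[(a)] The messages $\mathsf c_0,\dots,\mathsf c_t$ determine $J_t$ and $(\hu_j)_{j\in J_t}$.
\item[(b)] $\|\Um-\hU\|_F\le\eps$.
\item[(c)] $\sum_{t\ge0}\sum_{j\in J_t}4^t\|\hu_j\|_2^2\,\ps_j\ps_j^*\preceq72\eps^{-2}\I$. In particular, $\|\hu_j\|_2^2\le72\eps^{-2}4^{-t}$ for $j\in J_t$.
\item[(d)] If $\Um$ is random and takes finitely many values, then
\[
\sum_{t\ge0}4^{-t}H(\mathsf c_0,\dots,\mathsf c_t)\lesssim R\eps^{-2}\kappa+\log n.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lm:weights} with $p_j=\|\xu_j\|_2^2$ and $\alpha=\eps^2/2$. For each $\Um$, we fix the pair $(\xv,I)$ and all the choices below once and for all.

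\textbf{Step 1. Matching Pursuit.}
Start from $\widehat\xv=0$. At stage $t=0,1,\dots$, repeat the following move for as long as possible: choose $j$ and $\sigma\in\{\pm1,\pm\ii\}$ with
\[
\re\big((\sigma\ps_j)^*(\xv-\widehat\xv)\big)\ge2^{-t-2},
\]
and add $2^{-t-2}\sigma\ps_j$ to $\widehat\xv$. Each move decreases $\|\xv-\widehat\xv\|_2^2$ by at least $4^{-t-2}$. The numbers $N_t$ of moves therefore satisfy
\begin{equation}\label{eq:moves}
\sum_t4^{-t}N_t\le16.
\end{equation}
The approximation $\widehat\xv_t$ at the end of stage $t$ obeys $|\ps_j^*(\xv-\widehat\xv_t)|\le\sqrt2\,2^{-t-2}\le\frac382^{-t}$ for all $j$.

\textbf{Step 2. Index Sets.}
Define
\[
J_t:=\{j\notin J_0\cup\dots\cup J_{t-1}:|\ps_j^*\widehat\xv_t|\ge2^{-t-1}\}.
\]
An index outside $J_0\cup\dots\cup J_t$ has $|\ps_j^*\xv|\le2^{-t}$. Thus every $j\in I$ belongs to some $J_t$, and
\begin{equation}\label{eq:level}
2^{-t-3}\le|\ps_j^*\xv|\le2^{-t+1}\qquad(j\in J_t).
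\end{equation}
For $t=0$, the upper bound follows from $\|\xv\|_2\le1$. By the lower bound and~\eqref{eq:frame},
\begin{equation}\label{eq:sizes}
\sum_t4^{-t}|J_t|\le64\sum_j|\ps_j^*\xv|^2\le64\kappa.
\end{equation}

\textbf{Step 3. Quantization.}
Set $\gamma_t^2:=\eps^24^{-t}/(512R\kappa)$. For $j\in J_t\cap I$, round every real coordinate of $\xu_j/\gamma_t$ toward zero to obtain $\bm q_j\in\mathbb Z^{2R}$. For $j\in J_t\setminus I$, let $\bm q_j=0$. Put $\hu_j:=\gamma_t\bm q_j$, so that $\|\hu_j\|_2\le\|\xu_j\|_2$. The message $\mathsf c_t$ lists the $N_t$ moves of stage $t$, followed by $(\bm q_j)_{j\in J_t}$. The moves up to stage $t$ determine $J_t$, which proves~(a). By~\eqref{eq:sizes},
\[
\|\Um-\hU\|_F^2\le\frac{\eps^2}{2}+\sum_t2R\gamma_t^2|J_t|\le\frac{\eps^2}2+\frac{\eps^2}4,
\]
which proves~(b). By~\eqref{eq:level}, $4^t\le4/|\ps_j^*\xv|^2$ on $J_t$. Hence Lemma~\ref{lm:weights} gives~(c).

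\textbf{Step 4. Entropy.}
Given the earlier messages, assign to $\mathsf c_t$ the weight
\[
\tfrac12(8n)^{-N_t}\prod_{j\in J_t}2^{-2R}e^{-\|\bm q_j\|_2^2}.
\]
These weights sum to at most one, because there are $4n$ possible moves and $\sum_{q\in\mathbb Z}e^{-q^2}<2$. Gibbs' inequality gives
\[
H(\mathsf c_t\mid\mathsf c_0,\dots,\mathsf c_{t-1})\le\E\Big[1+N_t\log(8n)+2R|J_t|+\sum_{j\in J_t}\gamma_t^{-2}\|\xu_j\|_2^2\Big].
\]
Multiply by $4^{-t}$ and sum over $t$. By~\eqref{eq:moves} and~\eqref{eq:sizes}, the result is at most
\[
\tfrac43+16\log(8n)+128R\kappa+512R\kappa\eps^{-2}.
\]
By the chain rule, the sum in~(d) is $4/3$ times the sum just estimated.
\end{proof}

\subsection{Information Bounds}\label{sec:info}

Let $\mathcal E$ be an event determined by the masks, with $\PP(\mathcal E)\ge e^{-\lambda}$, and put $\QQ:=\PP(\,\cdot\mid\mathcal E)$. Let $\mathsf T_0,\mathsf T_1,\dots$ be finitely valued functions of the masks, defined on $\mathcal E$. Assume that $\mathsf T_t$ determines $\mathsf T_0,\dots,\mathsf T_{t-1}$ and a set $J_t\subset\{1,\dots,n\}$, and that these sets are disjoint.

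Order the pairs $(t,j)$ lexicographically. For each mask $\ell$, define the increasing $\sigma$-fields
\[
\mF^\ell_{t,j}:=\sigma\big(\mathsf T_t;\ d_{\ell,j'}\ind_{\{j'\in J_{t'}\}}\text{ for }(t',j')<(t,j)\big).
\]
The variable
\[
K^\ell_{t,j}:=\ind_{\{j\in J_t\}}\KL\big(\QQ(d_{\ell,j}\in\cdot\mid\mF^\ell_{t,j})\,\big\|\,\mu\big)
\]
measures how far the next revealed entry is from a fresh copy of $d$.

\begin{lemma}\label{lm:info}
For every $t\ge0$, with the entropy computed under $\QQ$,
\[
\sum_{\ell=1}^L\sum_{t'\le t}\sum_j\E_\QQ K^\ell_{t',j}
\le\sum_{\ell=1}^L\E_\QQ\KL\big(\QQ(\bm d_\ell\in\cdot\mid\mathsf T_t)\,\big\|\,\mu^{\otimes n}\big)
\le H(\mathsf T_t)+\lambda.
\]
\end{lemma}

\begin{proof}
Fix a value $a$ with $\QQ(\mathsf T_t=a)>0$. The measure $\QQ(\,\cdot\mid\mathsf T_t=a)$ is $\PP$ conditioned on $\mathcal E\cap\{\mathsf T_t=a\}$. Its relative entropy with respect to $\PP$ is therefore $-\log\PP(\mathcal E)-\log\QQ(\mathsf T_t=a)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Applying this to the $L$ masks and averaging over $a$ proves the second inequality.

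Given $\mathsf T_t=a$, the sets $J_0,\dots,J_t$ are fixed. Apply the chain rule to the entries of $\bm d_\ell$, taking those in $J_0,\dots,J_t$ first and in lexicographic order. Drop the nonnegative terms of the remaining entries and average over $a$. We obtain the terms $\E_\QQ K^\ell_{t',j}$, except that each is also conditioned on $\mathsf T_t$. The event $\{j\in J_{t'}\}$ lies in $\mF^\ell_{t',j}$, and $\KL(\cdot\|\mu)$ is convex. Removing the extra conditioning therefore cannot increase any term.
\end{proof}

\subsection{Bias of an Adaptive Choice}

The next proposition is the core of the argument. It shows that a matrix chosen after seeing the masks behaves on average, once encoded, like a fixed matrix.

\begin{proposition}\label{prop:bias}
Let $\varphi$ be admissible on $\CC^R$, let $\eps\in(0,1/2]$ and $\lambda\ge0$, and suppose that
\begin{equation}\label{eq:LR}
L\ge C_MR^9\eps^{-16}(\kappa+\log n+\lambda).
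\end{equation}
Let $\mathcal E$ be an event determined by the masks with $\PP(\mathcal E)\ge e^{-\lambda}$. Let $\Um\in\mathbb B_R$ be a measurable, finitely valued function of the masks on $\mathcal E$, and let $\hU$ be given by Proposition~\ref{prop:code}. Then
\[
\big|\E[\Delta_\varphi(\hU)\mid\mathcal E]\big|\le\eps.
\]
\end{proposition}

\begin{proof}
Let $\QQ=\PP(\,\cdot\mid\mathcal E)$. We write $\Eb$ for expectation under $\QQ$ followed by the average over $1\le\ell\le L$ and $k\in\Omega$. We usually suppress these two indices.

\textbf{Step 1. Parameter Selection.}
Let $\eta\in(0,1/2]$, to be fixed in Step~5, and let $t_0$ be the least integer with $4^{-t_0}\le\eps^2\eta^2$. We call $J_0\cup\dots\cup J_{t_0}$ the \emph{head} and $\bigcup_{t>t_0}J_t$ the \emph{tail}. By Proposition~\ref{prop:code}(c),
\begin{equation}\label{eq:light}
\|\hu_j\|_2\le9\eta\qquad\text{for $j$ in the tail.}
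\end{equation}
Apply Lemma~\ref{lm:profile} to $\hU$ with its head rows set to zero. This gives $\Ga\in\mathcal G$ as a function of $\Um$. We use Section~\ref{sec:info} with $\mathsf T_t:=(\Ga,\mathsf c_0,\dots,\mathsf c_t)$. By Proposition~\ref{prop:code}(d),
\begin{equation}\label{eq:delta}
\delta:=\frac1L\sum_{t\ge0}4^{-t}\big(H(\mathsf T_t)+\lambda\big)\lesssim\frac{R\eps^{-2}\kappa+R^2\eta^{-3}\log n+\lambda}{L}.
\end{equation}
Assume for now that $\delta\le\eps^2\eta^4/4$. Summing Lemma~\ref{lm:info} with the weights $4^{-t}$ gives
\begin{equation}\label{eq:tailbudget}
\Eb\sum_{t,j}4^{-t}K_{t,j}\le\delta\le\eps^2\eta^2.
\end{equation}
Since $4^{t_0}\le4/(\eps^2\eta^2)$, the same lemma at $t=t_0$ gives
\begin{equation}\label{eq:headbudget}
\Eb\,\KL\big(\QQ(\bm d_\ell\in\cdot\mid\mathsf T_{t_0})\,\big\|\,\mu^{\otimes n}\big)\le4^{t_0}\delta\le\eta^2.
\end{equation}

Put $h_{t,j}:=\ind_{\{j\in J_t\}}\E_\QQ[d_{\ell,j}\mid\mF^\ell_{t,j}]$, and decompose
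\[
\vz_{k,\ell}(\hU)=\ze+\px+\bm b,\qquad\px:=\sum_{t>t_0}\sum_j\px_{t,j},
\]
where
\begin{gather*}
\ze:=\sum_{t\le t_0}\sum_{j\in J_t}d_{\ell,j}\beta_j(k)\hu_j,\qquad
\bm b:=\sum_{t>t_0}\sum_{j\in J_t}h_{t,j}\beta_j(k)\hu_j,\\
\px_{t,j}:=\ind_{\{j\in J_t\}}(d_{\ell,j}-h_{t,j})\beta_j(k)\hu_j.
\end{gather*}
Since $\Um$ takes finitely many values, all $J_t$ are empty beyond some deterministic stage. By Proposition~\ref{prop:code}(a), the vector $\ind_{\{j\in J_t\}}\hu_j$ is $\mF^\ell_{t,j}$-measurable. Thus $\px_{t,j}$ has $\QQ$-mean zero given $\mF^\ell_{t,j}$, and it is measurable for the next $\sigma$-field. Both $\ze$ and $\Ga(k)$ are measurable for the initial $\sigma$-field $\mF^\ell_{t_0+1,1}$. All moments are finite, because $\QQ$ has bounded density with respect to $\PP$.

\textbf{Step 2. The Drift.}
Lemma~\ref{lm:pinsker}(i) gives $|h_{t,j}|^2\lesssim_MK_{t,j}$. The numbers $h_{t,j}$ do not depend on $k$. Hence, with all sums over $t>t_0$ and $j\in J_t$,
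\[
\frac1s\sum_{k\in\Omega}\|\bm b\|_2^2
=\Big\|\sum h_{t,j}\,\ps_j\otimes\hu_j\Big\|_2^2
\le\Big\|\sum4^t\,\ps_j\ps_j^*\otimes\hu_j\hu_j^*\Big\|_{\op}\sum4^{-t}|h_{t,j}|^2.
\]
As $\hu_j\hu_j^*\preceq\|\hu_j\|_2^2\I$, Proposition~\ref{prop:code}(c) bounds the operator norm by $72\eps^{-2}$. By~\eqref{eq:tailbudget},
\begin{equation}\label{eq:drift}
\Eb\|\bm b\|_2^2\lesssim_M\eta^2.
\end{equation}

\textbf{Step 3. The Martingale.}
Write $\widetilde K_{t,j}:=\sqrt{K_{t,j}}+K_{t,j}$. Proposition~\ref{prop:code}(c) and~\eqref{eq:tailbudget} imply $\Eb\sum_{t,j}\|\hu_j\|_2^2K_{t,j}\le72\eta^2$. Since the $J_t$ are disjoint and $\|\hU\|_F\le1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Ktilde}
\Eb\sum_{t,j}\|\hu_j\|_2^2\widetilde K_{t,j}\lesssim\eta.
\end{equation}

Let $t>t_0$ and work on the event $j\in J_t$. Apply Lemma~\ref{lm:pinsker}(ii) to the three quadratic monomials in $\re d$ and $\operatorname{Im}d$, and use $|h_{t,j}|^2\lesssim_MK_{t,j}$. This shows that the conditional covariance matrix of $d_{\ell,j}$ differs from that of $d$ by at most $C_M\widetilde K_{t,j}$ in trace norm. The real-linear map $d\mapsto d\beta_j(k)\hu_j$ has norm $\|\hu_j\|_2$, so
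\[
\big\|\E_\QQ[\px_{t,j}\px_{t,j}^\top\mid\mF^\ell_{t,j}]-\Si_{j,\hu_j}(k)\big\|_*\lesssim_M\|\hu_j\|_2^2\widetilde K_{t,j}.
\]
Next, the function $w(x)=\min\{x^2,x^3\}$ on $[0,\infty)$ is increasing and satisfies $w(x+y)\le8w(x)+8w(y)$. By~\eqref{eq:light},
\[
w(\|\px_{t,j}\|_2)\lesssim\|\hu_j\|_2^2\Big(|d_{\ell,j}|^2\min\{1,\eta|d_{\ell,j}|\}+|h_{t,j}|^2\Big).
\]
The function $|d|^2\min\{1,\eta|d|\}$ is at most $|d|^2$ and has $\mu$-mean $\lesssim_M\eta$. Lemma~\ref{lm:pinsker}(ii) therefore gives
\[
\E_\QQ[w(\|\px_{t,j}\|_2)\mid\mF^\ell_{t,j}]\lesssim_M\|\hu_j\|_2^2(\eta+\widetilde K_{t,j}).
\]

Now apply Lemma~\ref{lm:clt} under $\QQ$ for each pair $(k,\ell)$. By the preceding bounds, \eqref{eq:Ktilde}, and the choice of $\Ga$, the averages of $v$ and $\Lambda$ over $(k,\ell)$ are $\lesssim_M\eta$. By Jensen's inequality and $\tr\Ga(k)\le1$,
\begin{equation}\label{eq:mart}
\big|\Eb\varphi(\ze+\px)-\Eb\varphi_{\Ga(k)}(\ze)\big|\lesssim_M\sqrt{R\eta},\qquad
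\Eb\|\px\|_2^2=\Eb\tr\V\lesssim_M1.
\end{equation}

\textbf{Step 4. The Head.}
Let $\bm d'\sim\mu^{\otimes n}$ be independent of all the masks, and include it in $\Eb$. Define $\ze'$ and $\vz'$ as $\ze$ and $\vz_{k,\ell}(\hU)$, with $\bm d'$ in place of $\bm d_\ell$ and with the same coefficients. Given $\mathsf T_{t_0}$ and $k$, both $\|\ze\|_2^2$ and $\varphi_{\Ga(k)}(\ze)$ are fixed functions of $\bm d_\ell$. Both are at most $1+\|\ze\|_2^2$ in modulus. By~\eqref{eq:subexp}, Lemma~\ref{lm:pinsker}(ii) applies to them with $A\lesssim_M1$. Using~\eqref{eq:headbudget}, we get
\begin{equation}\label{eq:head}
\big|\Eb\varphi_{\Ga(k)}(\ze)-\Eb\varphi_{\Ga(k)}(\ze')\big|\lesssim_M\eta,\qquad\Eb\|\ze\|_2^2\lesssim_M1.
\end{equation}

\textbf{Step 5. Conclusion.}
The second moment bounds in~\eqref{eq:mart} and~\eqref{eq:head}, together with~\eqref{eq:adm} and~\eqref{eq:drift}, give
\begin{equation}\label{eq:remove}
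\big|\Eb\varphi(\vz_{k,\ell}(\hU))-\Eb\varphi(\ze+\px)\big|\lesssim_M\eta.
\end{equation}
Finally, fix $k$ and a value of $\Um$. The tail summands $d'_j\beta_j(k)\hu_j$ are independent, centered, and independent of $\ze'$. For these summands, $\Lambda\lesssim_M\eta$ by~\eqref{eq:light}, and the average of $v$ over $k$ is at most $\eta$. Lemma~\ref{lm:clt} gives
\begin{equation}\label{eq:fresh}
\big|\Eb\varphi(\vz')-\Eb\varphi_{\Ga(k)}(\ze')\big|\lesssim_M\sqrt{R\eta}.
\end{equation}
By definition, $\E_\QQ\Delta_\varphi(\hU)=\Eb\varphi(\vz_{k,\ell}(\hU))-\Eb\varphi(\vz')$. Adding the comparisons in~\eqref{eq:mart}--\eqref{eq:fresh} bounds its modulus by $C_M'\sqrt{R\eta}$, where we may take $C_M'\ge1$. Choose $\eta:=\eps^2/((C_M')^2R)$. By~\eqref{eq:delta}, the assumption $\delta\le\eps^2\eta^4/4$ then follows from~\eqref{eq:LR}.
\end{proof}

\subsection{Uniform Estimates}

Define $\Gm:=\frac1m\sum_{k,\ell}\Fm_{k,\ell}$. Then $\frac1m\sum_{k,\ell}\|\vz_{k,\ell}(\Um)\|_2^2=\tr(\Um^*\Gm\Um)$, while $\E\|\vz_{k,\ell}(\Um)\|_2^2=\|\Um\|_F^2$.

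\begin{proposition}\label{prop:uniform}
Let $\varphi$ be admissible on $\CC^R$, let $\eps\in(0,1/2]$, and assume~\eqref{eq:LR} with a sufficiently large $C_M$. With probability at least $1-4e^{-\lambda}$,
\[
\|\Gm-\I\|_{\op}\le\tfrac12\qquad\text{and}\qquad\sup_{\Um\in\mathbb B_R}|\Delta_\varphi(\Um)|\le6\eps.
\]
\end{proposition}

\begin{proof}
Write $N:=\|\Gm-\I\|_{\op}$. Fix a sign $\sigma$ and a finite set $\mathcal S\subset\mathbb B_1$. Let $\mathcal E$ be the event that $N>1/2$ and $\sigma\x^*(\Gm-\I)\x>3N/4$ for some $\x\in\mathcal S$. On $\mathcal E$, choose the first such $\x$ and encode it with accuracy $1/16$. For the admissible function $\varphi_0(z)=|z|^2/2$ on $\CC$,
\[
\sigma\Delta_{\varphi_0}(\widehat\x)=\frac\sigma2\,\widehat\x^*(\Gm-\I)\widehat\x\ge\frac12\Big(\frac34-\frac2{16}\Big)N>\frac1{16}\qquad\text{on }\mathcal E.
\]
Proposition~\ref{prop:bias} thus forces $\PP(\mathcal E)<e^{-\lambda}$. Let $\mathcal S$ increase to a countable dense subset of $\mathbb B_1$, and use both signs. This gives $\PP(N>1/2)\le2e^{-\lambda}$.

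Next let $\mathcal S\subset\mathbb B_R$ be finite. Let $\mathcal E$ be the event that $N\le1/2$ and $\sigma\Delta_\varphi(\Um)>6\eps$ for some $\Um\in\mathcal S$. Encode the first such $\Um$ with accuracy $\eps$. By~\eqref{eq:adm} and the Cauchy--Schwarz inequality, passing from $\Um$ to $\hU$ changes the empirical term of $\Delta_\varphi$ by at most $3\eps$ and the expected term by at most $2\eps$. So $\sigma\Delta_\varphi(\hU)>\eps$ on $\mathcal E$, and again $\PP(\mathcal E)<e^{-\lambda}$. Since $\Delta_\varphi$ is continuous, the same limiting argument completes the proof.
\end{proof}

We apply this to the intensities. For $\Z\in\mathcal H_n$, write $\mathcal N(\Z):=\frac1m\E\|\mA(\Z)\|_1$.

\begin{proposition}\label{prop:l1}
Let $r\ge1$ be an integer and let $L\ge C_Mr^{33}(\kappa+\log n+\lambda)$. With probability at least $1-4e^{-\lambda}$, we have $\|\Gm-\I\|_{\op}\le1/2$ and
\[
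\Big|\frac1m\|\mA(\Z)\|_1-\mathcal N(\Z)\Big|\le\frac{\|\Z\|_*}{\sqrt r}
\qquad\text{for all }\Z\in\mathcal H_n\text{ of rank at most }2r.
\]
\end{proposition}

\begin{proof}
Let $R=4r$, $\bm J=\operatorname{diag}(\I_{2r},-\I_{2r})$, and $Q(\vz)=\vz^*\bm J\vz$. If $\Z$ has rank at most $2r$ and $\|\Z\|_*=1$, then $\Z=\Um\bm J\Um^*$ for some $\Um\in\mathbb B_R$, and $\tr(\Fm_{k,\ell}\Z)=Q(\vz_{k,\ell}(\Um))$.

To smooth $|Q|$, put $a:=1/(4\sqrt r)$ and $\tau:=1+\|\vz\|_2^2$. Let $\Phi(\vz)$ be the Euclidean length of $\bm p(\vz):=(Q(\vz),a\tau)\in\RR^2$. Then
\begin{equation}\label{eq:smooth}
0\le\Phi(\vz)-|Q(\vz)|\le a(1+\|\vz\|_2^2).
\end{equation}
The first two derivatives of $\bm p$ have norms $\lesssim\sqrt\tau$ and $\lesssim1$, and the third vanishes. For $i=1,2,3$, the $i$-th derivative of the Euclidean length at $\bm p$ has norm $\lesssim\|\bm p\|_2^{1-i}\le(a\tau)^{1-i}$. By the chain rule, the second and third derivatives of $\Phi$ have norm $\lesssim a^{-2}$. Also, $\Phi$ is even and $\Phi(0)=a$. Hence $\varphi:=ca^2(\Phi-a)$ is admissible for an absolute $c\in(0,1]$.

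Apply Proposition~\ref{prop:uniform} with $\eps=ca^3/6$, for which $R^9\eps^{-16}\lesssim r^{33}$. It gives $|\Delta_\Phi|\le a$ on $\mathbb B_R$. By~\eqref{eq:smooth} and $\Gm\preceq\frac32\I$, the empirical and expected averages of $\Phi-|Q|$ both lie in $[0,5a/2]$. Therefore $|\Delta_{|Q|}|\le7a/2\le r^{-1/2}$ on $\mathbb B_R$.
\end{proof}

\subsection{Expectation Bounds}

Conditions~\eqref{eq:theta} are used only in the following lemma. For $|\Omega|=1$, a similar second moment computation appears in~\cite{KS}.

\begin{lemma}\label{lm:pop}
Every $\Z\in\mathcal H_n$ satisfies $\theta^{3/2}\|\Z\|_F\lesssim_M\mathcal N(\Z)\lesssim_M|\tr\Z|+\|\Z\|_F$.
\end{lemma}

\begin{proof}
Let $k$ be uniform on $\Omega$ and independent of the masks. Put $a_j:=d_{1,j}\beta_j(k)$ and $Y:=\tr(\Fm_{k,1}\Z)$. Then $\mathcal N(\Z)=\E|Y|$, and
\[
Y=\tr\Z+\sum_j(|a_j|^2-1)Z_{jj}+\sum_{i<j}2\re(a_i\overline{a_j}Z_{ij}).
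\]
For each fixed $k$, all these summands are mutually orthogonal in $L^2$. We have $\E(|a_j|^2-1)^2\ge\theta$ and, for $i<j$,
\[
\E\big(2\re(a_i\overline{a_j}Z_{ij})\big)^2
=2|Z_{ij}|^2+2|\E d^2|^2\re\Big(\frac{Z_{ij}^2}{s}\sum_{k\in\Omega}e^{4\pi\ii(j-i)k/n}\Big)\ge2\theta|Z_{ij}|^2.
\]
Thus $\E Y^2\ge\theta B^2$, where $B^2:=(\tr\Z)^2+\|\Z\|_F^2$. We apply the moment inequality for quadratic forms in independent, centered, unit variance complex variables~\cite[Lemma~B.26]{BS}, conditionally on $k$. It gives
\[
\E|Y-\tr\Z|^4\lesssim(\E|d|^4\,\tr\Z^2)^2+\E|d|^8\,\tr\Z^4\lesssim_M\|\Z\|_F^4.
\]
Hence $\E Y^4\lesssim_MB^4$, which proves the upper bound. The lower bound follows from H\"older's inequality in the form $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The rest of the argument is deterministic. It combines the block decomposition used for $\ell_1/\ell_2$ isometries~\cite{CCG,CZ} with the use of positivity in place of trace minimization~\cite{KKRT}. Put $\lambda:=\omega\log n+\log4$. We work on the event of Proposition~\ref{prop:l1}, with $r$ to be chosen below. This event has probability at least $1-n^{-\omega}$.

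Let $\Hm\in\mathcal H_n$. Sort its eigenvalues by decreasing modulus and group them into consecutive blocks of size $r$. This gives $\Hm=\Hm_0+\Hm_1+\cdots$ with
\[
\sum_{i\ge0}\|\Hm_i\|_*=\|\Hm\|_*,\qquad\|\Hm_i\|_F\le\frac{\|\Hm_{i-1}\|_*}{\sqrt r}\quad(i\ge1).
\]
If there is only one block, put $\Hm_0':=\Hm$. Otherwise, fix an orthogonal projector $\bm P$ of rank $r$ and set
\[
\Hm_i':=\Hm_i-\frac{\tr\Hm_i}{r}\bm P\quad(i\ge1),\qquad\Hm_0':=\Hm-\sum_{i\ge1}\Hm_i'.
\]
Every $\Hm_i'$ has rank at most $2r$, and $\tr\Hm_i'=0$ for $i\ge1$. Moreover,
\[
\sum_{i\ge0}\|\Hm_i'\|_*\le3\|\Hm\|_*,\qquad\sum_{i\ge1}\|\Hm_i'\|_F\le\frac{2\|\Hm\|_*}{\sqrt r}.
\]
Write $E:=\frac1m\|\mA(\Hm)\|_1$. The triangle inequality and Proposition~\ref{prop:l1} give
\[
\mathcal N(\Hm_0')\le E+\sum_{i\ge1}\mathcal N(\Hm_i')+\frac{3\|\Hm\|_*}{\sqrt r}.
\]
Apply Lemma~\ref{lm:pop} to both sides, and use $\|\Hm\|_F\le\|\Hm_0'\|_F+2\|\Hm\|_*/\sqrt r$. We obtain
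\begin{equation}\label{eq:nsp}
\|\Hm\|_F\le C_M''\,\theta^{-3/2}\Big(E+\frac{\|\Hm\|_*}{\sqrt r}\Big),
\end{equation}
where $C_M''$ does not depend on $r$.

Now let $\Hm=\Z-\x_0\x_0^*$ with $\Z\succeq0$, and write $\Hm=\Hm_+-\Hm_-$ for its positive and negative parts. The matrix $\Hm$ has at most one negative eigenvalue, so $\|\Hm_-\|_*\le\|\Hm\|_F$. Since $\frac12\I\preceq\Gm\preceq\frac32\I$,
\[
E\ge\tr(\Gm\Hm)\ge\tfrac12\|\Hm_+\|_*-\tfrac32\|\Hm_-\|_*\ge\tfrac12\|\Hm\|_*-2\|\Hm\|_F.
\]
Choose $r:=\lceil64(C_M'')^2\theta^{-3}\rceil$ and insert~\eqref{eq:nsp}. This yields
\[
\|\Hm\|_*\le\big(4+8C_M''\theta^{-3/2}\big)E,
\]
which is~\eqref{eq:main}. The number $r$ depends only on $M$ and $\theta$, and $\lambda\le3\omega\log n$. Hence~\eqref{eq:L}, with $C$ large enough, implies the hypothesis of Proposition~\ref{prop:l1}. \qed

\section{Discussion}

For a fixed set of recorded frequencies, the number of random masks that PhaseLift needs for uniform recovery has order $n/|\Omega|+\log n$. The logarithm is a cost in masks only. The total number of intensities can remain proportional to $n$, as it does for Gaussian sampling.

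The Fourier structure enters the proof only through~\eqref{eq:frame} and the definition of $\rho(\Omega)$. The theorem therefore holds for every $n\times n$ matrix $(\beta_j(k))$ with unimodular entries and orthogonal rows, once $\rho(\Omega)$ is read as $\max_{i\ne j}|s^{-1}\sum_{k\in\Omega}\beta_i(k)^2\overline{\beta_j(k)}^2|$. This covers multidimensional Fourier transforms and the Walsh--Hadamard transform.

Two limitations remain. Our code uses one set $\Omega$, chosen independently of the masks, and we do not know whether the same bound holds when each mask has its own arbitrary set of frequencies. Also, the constant in~\eqref{eq:L} is far too large to predict the threshold in practice.

\appendix

\section{Mask Lower Bound}\label{ap:lower}

The use of coordinate signals in parts (ii) and (iii) follows~\cite[Lemma~19]{GKK}.

\begin{proposition}
Let the mask entries be i.i.d.\ copies of $d$, and let $\Omega$ be arbitrary. The following statements hold even if $\|\x_0\|_2$ is known and the trace constraint is added to~\eqref{eq:PL}.
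\begin{enumerate}
\item[(i)] If $L<n/|\Omega|$, some signal is not determined up to a global phase.
\item[(ii)] If $L\le\frac13\log_2n$, then, with probability at least $1-(1+n^{1/3})\exp(-\lfloor n/2\rfloor n^{-2/3})$, the program has more than one feasible point for some coordinate signal.
\item[(iii)] If $|d|$ has an atom of mass $a$, then $\ve_1$ and $\ve_2$ produce the same data with probability at least $a^{2L}$. A failure probability of at most $n^{-\omega}$ therefore requires $2L\log(1/a)\ge\omega\log n$.
\item[(iv)] If $0<\nu<\infty$ and~\eqref{eq:theta} fails for every $\theta>0$, then for every $L$ two fixed inequivalent signals produce the same data almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Some $\xv\ne0$ is orthogonal to all $m<n$ sampling vectors. For a nonzero $\x\perp\xv$, the signals $\x\pm\xv$ are inequivalent and have equal norms and equal data.

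(ii) Put $\bm a_j:=(|d_{\ell,j}|^2)_{\ell=1}^L\in\RR^L$ and $N:=\lfloor n/2\rfloor$. Let $B$ be the set of real $t$ with $\PP(|d|^2\le t)\ge1/4$ and $\PP(|d|^2\ge t)\ge1/4$. Then $\PP(|d|^2\in B)\ge1/2$. Except with probability $\exp(-N2^{-L})$, some $j\le N$ has $\bm a_j\in B^L$. Condition on $\bm a_1,\dots,\bm a_N$ and fix such a $j$. Each of the $2^L$ closed orthants with vertex $\bm a_j$ has probability at least $4^{-L}$. Except with probability $2^L\exp(-N4^{-L})$, each of them contains some $\bm a_i$ with $i>N$.

In that case no hyperplane strictly separates $\bm a_j$ from these points. Hence $\bm a_j=\sum_{i>N}\alpha_i\bm a_i$ for some probability vector $(\alpha_i)$. The matrix $\sum_{i>N}\alpha_i\ve_i\ve_i^*$ is positive semidefinite, has trace one, and has the same measurements as $\ve_j\ve_j^*$.

(iii) The data agree whenever $\bm a_1=\bm a_2$.

(iv) If $\E|d|^4=\nu^2$, then $|d|$ is constant and (iii) applies with $a=1$. Otherwise $|\E d^2|=\nu$ and $\rho(\Omega)=1$. The first identity makes every product $d_{\ell,i}\overline{d_{\ell,j}}$ real. The second gives indices $i\ne j$ and a unimodular $\alpha$ with $\beta_i(k)\overline{\beta_j(k)}\in\{\alpha,-\alpha\}$ for all $k\in\Omega$. Both signals $\ve_i\pm\ii\alpha\ve_j$ then have the intensities $|d_{\ell,i}|^2+|d_{\ell,j}|^2$.
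\end{proof}

\section{Martingale Comparison Bound}\label{ap:mart}

\begin{proof}[Proof of Lemma~\ref{lm:clt}]
Fix $a>0$. Let $\Si_i:=\E[\px_i\px_i^\top\mid\mF_{i-1}]$, and let $\chi_i$ be the indicator of the event $\Si_1+\dots+\Si_i\preceq\Ga+a\I$. The $\chi_i$ are predictable and nonincreasing. Define
\[
\bm s_i:=\ze+\sum_{i'\le i}\chi_{i'}\px_{i'},\qquad
\Ga_i:=\Ga+a\I-\sum_{i'\le i}\chi_{i'}\Si_{i'}\succeq0.
\]
Condition on $\mF_{i-1}$, which fixes $\Ga_i$, and let $\vg_i\sim N(0,\Si_i)$. Then
\[
\varphi_{\Ga_{i-1}}(\bm s_{i-1})=\E_{\vg_i}\varphi_{\Ga_i}(\bm s_{i-1}+\chi_i\vg_i),\qquad
\varphi_{\Ga_i}(\bm s_i)=\varphi_{\Ga_i}(\bm s_{i-1}+\chi_i\px_i).
\]
Expand both to second order at $\bm s_{i-1}$. The Taylor polynomials have equal conditional means. With $w(x)=\min\{x^2,x^3\}$, the remainders are at most $w(\|\vg_i\|_2)$ and $w(\|\px_i\|_2)$ in modulus. Put $\sigma_i^2:=\tr\Si_i$. The event $\|\px_i\|_2\ge\sigma_i/2$ carries at least three quarters of the conditional second moment of $\px_i$, so
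\[
\E_{\vg_i}w(\|\vg_i\|_2)\lesssim w(\sigma_i)\lesssim\E[w(\|\px_i\|_2)\mid\mF_{i-1}].
\]
Summing over $i$ gives
\begin{equation}\label{eq:tele}
|\E\varphi_{\Ga_N}(\bm s_N)-\E\varphi_{\Ga+a\I}(\ze)|\lesssim\Lambda.
\end{equation}

The bound on the second derivative gives $|\varphi_{\Ga+a\I}-\varphi_{\Ga}|\le Ra$ and $|\varphi_{\Ga_N}-\varphi|\le\frac12\tr\Ga_N$ pointwise. On $\{\chi_i=0\}$ we have $\bm s_N=\bm s_{i-1}$, and so $\E\langle\nabla\varphi(\bm s_N),(1-\chi_i)\px_i\rangle=0$. Therefore
\[
\Big|\E\varphi\Big(\ze+\sum_i\px_i\Big)-\E\varphi(\bm s_N)\Big|\le\frac12\,\E\sum_i(1-\chi_i)\sigma_i^2.
\]
The event $\mathcal B:=\{\|\V-\Ga\|_*>a\}$ has probability at most $v/a$. Outside $\mathcal B$, every $\chi_i$ equals one and $\tr\Ga_N\le2Ra+\|\V-\Ga\|_*$. On $\mathcal B$, we have $\tr\Ga_N\le1+2Ra$ and $\sum_i\sigma_i^2\le1+\|\V-\Ga\|_*$. Together with~\eqref{eq:tele}, these bounds show that the total error is $\lesssim\Lambda+Ra+v+v/a$. Minimizing over $a>0$ proves the lemma.
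\end{proof}

\end{document}
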